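# On the uniqueness of exchangeable extensions of extreme-value copulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Apart from independence, the extremal exchangeable max-stable sequences have stable tail dependence functions $\ell_F(\vec x)=\mathbb E[\max_k x_kX_k]$, with $X_1,X_2,\ldots$ iid, non-negative and of unit mean. We show that the four-variate margin of $\ell_F$ always has a unique infinite exchangeable extreme-value extension, and that four cannot be lowered in general. The bivariate margin already suffices if $X_1>0$ and $s\mapsto\mathbb E[X_1^s]$ is entire, of finite order, and has all its zeros on the line $\operatorname{Re}s=1/2$. If $\log X_1$ has a log-concave density, being entire with all zeros on this line is also necessary. The uniqueness results hold even for the extreme-value limits of arbitrary infinite exchangeable sequences. The smallest determining dimension is two for the Hüsler–Reiss model, and three for the Gumbel and Galambos models. For the normalized range of a Brownian bridge, it is two if and only if the Riemann hypothesis holds.

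## 1 Introduction

An extendibility problem has two parts. The first asks whether a given exchangeable law on $\mathbb R^d$ is a margin of an infinite exchangeable sequence. The second asks how much of that sequence is then determined. For extreme-value copulas, Mai, Scherer (2019) show that an extension need not exist, even for $d=2$. The present article deals with the second part, which Mai (2020b, Section 7.5) lists as an open direction for extendibility problems in general.

Let $\mathfrak L$ be the set of stable tail dependence functions of infinite exchangeable sequences whose finite-dimensional copulas are all extreme-value copulas. The $d$-variate copula of $\ell\in\mathfrak L$ is $\exp\{-\ell^{(d)}(-\log u_1,\ldots,-\log u_d)\}$, where the $d$-margin $\ell^{(d)}$ is obtained by setting all further arguments to zero. The bivariate margins are described by the convex set $\mathfrak A^*$ of Pickands dependence functions $x\mapsto\ell^{(2)}(x,1-x)$, $\ell\in\mathfrak L$.

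Let $\mathfrak F_1$ be the set of distribution functions of non-negative random variables with unit mean. For $F\in\mathfrak F_1$ and iid $X,X_1,X_2,\ldots\sim F$ we put
$$\ell_F(\vec x):=\mathbb E\Big[\max_k x_kX_k\Big],\qquad A_F(x):=\ell_F^{(2)}(x,1-x).$$
By Mai (2020a, Theorem 2.2 and Corollary 2.3), $\mathfrak L$ consists of the independence function $\ell_\Pi(\vec x)=\sum_kx_k$ and the functions
$$\ell=b\,\ell_\Pi+(1-b)\int_{\mathfrak F_1}\ell_F\,\lambda(\mathrm dF),\tag{1}$$
where $b\in[0,1)$ and the probability measure $\lambda$ are uniquely determined by $\ell$. The $\ell_F$ are thus extreme points of $\mathfrak L$. They include the Gumbel, Galambos, Dirichlet and Hüsler–Reiss models, see Hüsler, Reiss (1989), Belzile, Nešlehová (2017) and Mai (2018). Our question is:

> *How many components does one need to know in order to recognize $\ell_F$?*

We ask this in a strong form, in which competing sequences need not have extreme-value copulas.

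**Definition 1.1 (Rigidity order).** Let $U_1,U_2,\ldots$ be an infinite exchangeable sequence of standard uniform random variables. Its $d$-margin is *attracted by* $\ell_F$ if
$$\lim_{t\to\infty}t\,\mathbb P\big(U_k>1-x_k/t\text{ for some }k\le d\big)=\ell_F^{(d)}(\vec x),\qquad\vec x\in[0,\infty)^d.\tag{2}$$
The *rigidity order* $D(F)$ is the smallest $d\ge2$ with the following property: whenever the $d$-margin of such a sequence is attracted by $\ell_F$, all of its margins are.

Condition (2) is the usual max-domain of attraction condition for copulas. For the sequence associated with $\ell\in\mathfrak L$, the limit on the left equals $\ell^{(d)}(\vec x)$. Hence, for $d\ge D(F)$, the only element of $\mathfrak L$ with $d$-margin $\ell_F^{(d)}$ is $\ell_F$.

Our answer is given in terms of the Mellin transform
$$\varphi(s):=\mathbb E\big[X^s\,\mathbb I_{\{X>0\}}\big],$$
which is always defined for $0\le\operatorname{Re}s\le1$. We say that $\varphi$ is *entire* if this expectation is finite for all real $s$. We call $\operatorname{Re}s=1/2$ the *critical line*. For the converse statements we need a shape condition.

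**Definition 1.2 (Regularity).** $F\in\mathfrak F_1$ is *regular* if $X>0$ almost surely and $\log X$ has a density $f$ with $f_0/C\le f\le Cf_0$, for a log-concave function $f_0$ and a constant $C\geq 1$.

**Theorem 1.3 (Bivariate case: The zero criterion).** Let $F\in\mathfrak F_1$.

**(a)** If $X>0$ almost surely, and $\varphi$ is entire of finite order with no zeros off the critical line, then $D(F)=2$.

**(b)** If $F$ is regular, and $\varphi$ is not entire or has a zero off the critical line, then $A_F$ is not an extreme point of $\mathfrak A^*$. Moreover, some $\ell\in\mathfrak L\setminus\{\ell_F\}$ has the same bivariate margin as $\ell_F$.

**(c)** Let $F$ be regular, and suppose that $\varphi$ has finite order in case it is entire. Then the following are equivalent:

1. $D(F)=2$.
2. $\ell_F$ is the only element of $\mathfrak L$ with Pickands dependence function $A_F$.
3. $A_F$ is an extreme point of $\mathfrak A^*$.
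4. $\varphi$ is entire and has no zeros off the critical line.

**Theorem 1.4 (Multivariate case: Four components always suffice).** Let $F\in\mathfrak F_1$.

**(a)** $D(F)\le4$.

**(b)** $D(F)\le3$ in each of the following cases:

- (i) $\varphi$ is entire of order less than two.
- (ii) On one of the two closed half-planes bounded by the critical line, $\varphi$ is finite and satisfies $\big|\log|\varphi(s)|\big|\le C(1+|s|)^\rho$ for some $\rho<2$.

**(c)** Let $F$ be regular, and suppose $\varphi(\sigma)=\infty$ both for some $\sigma>1$ and for some $\sigma<0$. Then some $\ell\in\mathfrak L\setminus\{\ell_F\}$ has the same trivariate margin as $\ell_F$, so that $D(F)=4$.

### 1.1 Why does uniqueness matter?

Extreme-value models are often fitted to pairs and then used in large dimension. This step can involve a substantial modelling choice. Example 5.2 exhibits two extensions of the same bivariate Gumbel copula whose $n$-variate extremal coefficients grow like $n^\alpha$ and like $(\log n)^\alpha$, respectively.

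Theorem 1.3 identifies situations in which there is no such choice. For instance, in any conditionally iid model with continuous margins, a Hüsler–Reiss limit for pairs forces the Hüsler–Reiss limit in every dimension. Even the existence of the higher-dimensional limits is part of the conclusion. The analogous statement for asymptotic independence is classical, see Resnick (1987, Chapter 5).

From a geometric point of view, Mai, Scherer (2019) determine the extremal boundary of the set of all symmetric Pickands dependence functions, and single out the $A_F$ as the key to understanding $\mathfrak A^*$. Under its assumptions, Theorem 1.3(c) says which $A_F$ are extremal in $\mathfrak A^*$.

### 1.2 What was known before?

The closest results concern exact margins of exchangeable sequences. Newman (2026a) shows that four jointly Gaussian components force a Gaussian sequence, and Zheng, Zhou (2026) lower this number to two. Newman (2026b) proves that a probability mixture of iid sequences is determined by four components under a completeness condition, and by three under a localization condition. The $L^2$-isometry in Section 2.2 is the device used there, and Theorem 1.4(a),(b) are counterparts of these results for tail limits. In our setting the mixing measure is infinite, and its first moment is controlled only by an inequality. Which margins determine a Hüsler–Reiss law among all max-stable laws of a fixed dimension is studied in *Hüsler–Reiss meet Black–Scholes* (arXiv:2612.44673).

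Our main contribution is Theorem 1.3. Its analytic predecessor is due to Jaming, Matolcsi, Révész (2009, Theorem 3.2 and Proposition 4.1). In the cone of non-negative positive definite functions, they show that Gaussians are extremal, as are compactly supported elements whose Fourier transforms have only real zeros. Step 3 in our proof of Theorem 1.3(a) combines their Phragmén–Lindelöf argument with that of Hardy (1933). The idea of altering complex zeros, used for Theorem 1.3(b), comes from phase retrieval, see Akutowicz (1956).

### 1.3 Organization and notation

Section 2 reduces the upper bounds on $D(F)$ to showing that a certain tempered distribution is supported in a single point. Section 3 proves Theorem 1.3, Section 4 proves Theorem 1.4, and Section 5 computes $D(F)$ in examples.

We write $\mu(h):=\int h\,\mathrm d\mu$, and functions on $\mathbb R$ are extended by zero to $\pm\infty$. The complex Schwartz space is denoted by $\mathcal S$. For a measure $g$ on $\mathbb R$ we put $\hat g(z):=\int e^{zt}g(\mathrm dt)$, and the Fourier transform is normalized so that $\mathcal Fg(\omega)=\hat g(i\omega)$. Further, $w(t):=1/(1+t^2)$, and $C$ denotes positive constants that may change from line to line.

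We fix a countable set $\mathcal D_0\subset C_c^\infty(\mathbb R)$ which, for each compact interval with rational end points, contains a dense subset of the test functions supported in that interval. Standard facts from function theory can be found in Levin (1996). In particular, if a quotient of two entire functions of order at most $\rho$ is entire, it has order at most $\rho$.

## 2 Tail limits of exchangeable sequences

We fix $F\in\mathfrak F_1$ and work on a logarithmic scale, on which $\ell_F$ becomes a location model with an infinite mixing measure.

### 2.1 Reduction to a moment problem

The probability measures on $[-\infty,\infty]$ form a compact metrizable space. Removing $\delta_{-\infty}$ leaves a locally compact space $\mathcal P$. Let $P_u\in\mathcal P$ be the law of $u+\log X$, and let $\nu_F$ be the image of $e^{-u}\,\mathrm du$ under $u\mapsto P_u$.

We call a Radon measure $\nu$ on $\mathcal P$ a *$d$-match* if
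$$\int\mu\big((x,\infty]\big)\,\nu(\mathrm d\mu)\le e^{-x},\qquad x\in\mathbb R,\tag{3}$$
$$\int\mu^{\otimes j}\,\nu(\mathrm d\mu)=\int_{\mathbb R}P_u^{\otimes j}\,e^{-u}\,\mathrm du\quad\text{on }\mathbb R^j,\qquad2\le j\le d.\tag{4}$$
Since $\mathbb E[X]=1$, the measure $\nu_F$ satisfies (3) with equality. Mixtures of this type also describe exponent measures of exchangeable sequences in Brück, Mai, Scherer (2023).

**Lemma 2.1 (Reduction).** Let $d\geq 2$. If $\nu_F$ is the only $d$-match, then $D(F)\le d$.

**Proof.** Consider a sequence as in Definition 1.1. By de Finetti's theorem, the variables $-\log(1-U_k)-\log t$ are iid given a random law $M_t\in\mathcal P$. The measure $\nu_t:=t\,\mathbb P(M_t\in\cdot)$ satisfies (3), with equality for $x\ge-\log t$. The expression under the limit in (2) equals
$$\int\Big\{1-\prod_k\mu\big([-\infty,-\log x_k]\big)\Big\}\,\nu_t(\mathrm d\mu),$$
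and replacing $\nu_t$ by $\nu_F$ gives $\ell_F(\vec x)$.

By inclusion and exclusion, the $n$-margin is therefore attracted by $\ell_F$ if and only if
$$\int\prod_{k=1}^j\mu(h_k)\,\nu_t(\mathrm d\mu)\longrightarrow\int\prod_{k=1}^j\mu(h_k)\,\nu_F(\mathrm d\mu),\qquad2\le j\le n,\tag{5}$$
for all $h_k=\mathbb I_{(y_k,\infty]}$ with $y_k\in\mathbb R$. The limit is continuous in the $y_k$, so this is vague convergence of measures on $(-\infty,\infty]^j$. Equivalently, (5) holds for all continuous $h_k:[-\infty,\infty]\to[0,1]$ that vanish near $-\infty$.

For such a function $h$ and $\epsilon>0$, the set $\{\mu:\mu(h)\ge\epsilon\}$ is compact in $\mathcal P$. Its $\nu_t$-mass is bounded uniformly in $t$ by (3), and the interiors of these sets cover $\mathcal P$. Thus every sequence $t_n\to\infty$ has a subsequence along which $\nu_t$ converges vaguely to some $\nu$. By lower semicontinuity, $\nu$ satisfies (3).

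For $j\ge2$, replacing $\mu(h_2)$ by $(\mu(h_2)-\epsilon)^+$ makes the integrand in (5) compactly supported. By (3), this changes its integrals with respect to $\nu_t$ and $\nu$ by at most $C\epsilon$. So along the subsequence, for every $j\ge2$, the left side of (5) converges to the corresponding $\nu$-integral.

If the $d$-margin is attracted by $\ell_F$, every such $\nu$ is consequently a $d$-match, and hence equals $\nu_F$. Then (5) holds for all $n$. $\square$

### 2.2 Deconvolution of the latent factor

Let $\nu$ be a $2$-match. From now on, "almost every" refers to $\nu$. We introduce the measures
$$g_\mu(\mathrm dt):=e^{t/2}\mu(\mathrm dt),\qquad g(\mathrm dt):=e^{t/2}P_0(\mathrm dt)\qquad\text{on }\mathbb R,$$
so that $\hat g(z)=\varphi(1/2+z)$. In the variable $z$, the critical line is the imaginary axis.

By (3), almost every $\mu$ has no mass at $+\infty$ and satisfies $\int e^{\sigma t}\mu(\mathrm dt)<\infty$ for $0<\sigma<1$. For such $\mu$, the measure $g_\mu$ is finite and non-zero, and
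$$r_\mu:=\hat g_\mu/\hat g$$
is meromorphic on $|\operatorname{Re}z|<1/2$. For a function $c$ we write $Tc(u):=\int c(u+t)\,g(\mathrm dt)$, and note that $g_{P_u}(c)=e^{u/2}\,Tc(u)$.

**Lemma 2.2 (Deconvolution).** There is a measurable family of non-zero tempered distributions $a_\mu$, defined for almost every $\mu$, with the following properties.

**(a)** $a_\mu*g=g_\mu$, and
$$\int|\langle a_\mu,\psi\rangle|^2\,\nu(\mathrm d\mu)=\int|\psi(u)|^2\,\mathrm du,\qquad\psi\in\mathcal S.\tag{6}$$

**(b)** $r_\mu$ has no poles on the imaginary axis, and $\mathcal Fa_\mu$ agrees on $C_c^\infty$ with the function $\omega\mapsto r_\mu(i\omega)$.

**(c)** If $\nu$ is a $3$-match, then for $\psi\in\mathcal S$ and measurable $h:\mathbb R\to[0,\infty)$,
$$\int|\langle a_\mu,\psi\rangle|^2\,\mu(h)\,\nu(\mathrm d\mu)=\int|\psi(u)|^2\,P_u(h)\,\mathrm du.\tag{7}$$

**Proof.** (a) The measure $g$ has moments of all orders, so $T$ is continuous both on $\mathcal S$ and on $L^2(\mathbb R)$. The zeros of $\mathcal Fg$ are isolated, so $T(C_c^\infty)$ is dense in $L^2(\mathbb R)$. For $c\in\mathcal S$, condition (4) with $j=2$ gives
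$$\int|g_\mu(c)|^2\,\nu(\mathrm d\mu)=\int|Tc(u)|^2\,\mathrm du.$$
Absolute convergence follows from the same identity for $|c|$. Hence $Tc\mapsto g_\mu(c)$ extends to a linear isometry $J:L^2(\mathbb R)\to L^2(\nu)$.

Let $e_0,e_1,\ldots$ be the Hermite basis. The series $\sum_n(1+n)^{-2}|Je_n(\mu)|^2$ is $\nu$-integrable, so the numbers $Je_n(\mu)$ grow at most polynomially for almost every $\mu$. Thus $a_\mu:=\sum_nJe_n(\mu)\,e_n$ is a tempered distribution. For each $\psi\in\mathcal S$ we have $\langle a_\mu,\psi\rangle=J\psi(\mu)$ almost everywhere, which proves (6).

Taking $\psi=Tc$, with $c$ in a countable dense subset of $\mathcal S$, yields $a_\mu*g=g_\mu$ for almost every $\mu$. In particular, $a_\mu\ne0$.

(b) We have $\mathcal Fg\cdot\mathcal Fa_\mu=\mathcal Fg_\mu$, which proves the claim away from the zeros of $\mathcal Fg$. Near a zero $\omega_0$ of multiplicity $l$, every solution of this equation has the form
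$$\mathcal Fa_\mu=R+\sum_{k=1}^lS_k(\cdot-\omega_0).$$
Here $R$ is the regular part of $r_\mu(i\,\cdot)$, and $S_k$ is a linear combination of the $(k-1)$-th derivatives of $\delta_0$ and of the principal value of $1/\omega$. The principal value terms represent the principal part of $r_\mu(i\,\cdot)$.

The distribution $S_k$ is homogeneous of degree $-k$. So for $\chi\in C_c^\infty$ and $n\to\infty$,
$$\big\langle\mathcal Fa_\mu,\chi(n(\cdot-\omega_0))\big\rangle=\sum_{k=1}^ln^{k-1}\langle S_k,\chi\rangle+O(1/n).$$
By (6) and Plancherel's theorem, the left side tends to zero in $L^2(\nu)$, and hence almost everywhere along a subsequence. This forces $\langle S_k,\chi\rangle=0$ for all $k$. Letting $\chi$ run through $\mathcal D_0$ and $\omega_0$ through the countably many zeros, we see that all $S_k$ vanish for almost every $\mu$.

(c) For bounded $h$ and $\psi=Tc$, identity (7) is (4) with $j=3$. By (6), both sides are continuous in $\psi$ with respect to the $L^2$-norm, so the identity extends to all $\psi\in\mathcal S$. Monotone convergence removes the boundedness of $h$. $\square$

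**Lemma 2.3 (One-point supports suffice).** Suppose that the support of $a_\mu$ is a single point for almost every $\mu$. If $X>0$ almost surely, or if $\nu$ is a $3$-match, then $\nu=\nu_F$.

**Proof.** By assumption, $a_\mu$ is a finite linear combination of derivatives of a Dirac measure $\delta_u$, where $u=u(\mu)$. If a derivative of positive order occurs, then $|\langle a_\mu,\psi_n\rangle|\to\infty$ for $\psi_n(t)=e^{int-t^2}$. By (6) and Fatou's lemma, this happens only on a null set.

Thus $a_\mu=\gamma e^{u/2}\delta_u$ for some $\gamma=\gamma(\mu)$, and $a_\mu*g=g_\mu$ says that $\mu=\gamma P_u$ on $\mathbb R$. In particular $\gamma>0$. Both $\gamma$ and $u$ are measurable, since they can be read off from $\mu(\mathbb R)$ and $g_\mu(\mathbb R)$.

Let $m_j$ be the image of the measure $\gamma^j\nu$ under $u$, and let $m(\mathrm du):=e^{-u}\,\mathrm du$. Then (6) says that $m_2=m$. We distinguish the two cases.

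- If $X>0$ almost surely, then $\gamma\le1$. Hence $m_1=m+m'$, where $m'$ is the image of $\gamma(1-\gamma)\,\nu$.
- If $\nu$ is a $3$-match, then (7) with $h=1$ gives $m_3=m$. Since $\gamma=2\gamma^2-\gamma^3+\gamma(1-\gamma)^2$, we get $m_1=m+m'$, where $m'$ is the image of $\gamma(1-\gamma)^2\,\nu$.

In both cases $m'\ge0$, while (3) reads
$$\int P_u\big((x,\infty)\big)\,m_1(\mathrm du)\le e^{-x}=\int P_u\big((x,\infty)\big)\,m(\mathrm du),\qquad x\in\mathbb R.$$
Therefore $m'=0$, that is, $\gamma=1$ almost everywhere. So $\mu=P_u$, and the image of $\nu$ under $u$ is $m$. $\square$

## 3 Bivariate margins

Recall that $A_F(x)=2\,\mathbb E[\max\{xQ_F,(1-x)(1-Q_F)\}]$ for a random variable $Q_F$ on $[0,1]$ whose law is determined by $A_F$. This law is that of $X_1/(X_1+X_2)$ under the measure $\frac12(X_1+X_2)\,\mathrm d\mathbb P$. Consequently,
$$2\,\mathbb E\big[Q_F^s(1-Q_F)^{1-s}\big]=\varphi(s)\,\varphi(1-s),\qquad0<\operatorname{Re}s<1.\tag{8}$$

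**Remark 3.1 (Intuition for the critical line).** On the critical line, the right side of (8) equals $|\varphi(s)|^2$. It is the transform of an autocorrelation, the structure that also underlies the Cauchy–Schwarz bounds of Mai, Scherer (2019, Lemma 3.2). A mixture of squares vanishes only if almost every term does, so a zero on this line is inherited by almost every component of a competing mixture. A zero off the line imposes no such constraint and can be moved.

### 3.1 All zeros on the critical line: Uniqueness

We use the theorem of Gol'dberg, Ostrovskii (1974), see also Bobkov, Chistyakov, Götze (2023, Theorem 3.2). It states that an entire characteristic function of finite order with only real zeros has the form
$$\omega\mapsto e^{-\alpha\omega^2+i\beta\omega}\prod_k\Big(1-\frac{\omega^2}{\omega_k^2}\Big),\qquad\alpha\ge0,\quad\beta\in\mathbb R,\quad\omega_k>0,\quad\sum_k\omega_k^{-2}<\infty.\tag{9}$$
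The product may be finite or empty. We also need to pass from distributional to pointwise bounds.

**Lemma 3.2 (From tempered to polynomially bounded).** Let $H$ be a continuous function on $\mathbb R$ which agrees on $C_c^\infty$ with a tempered distribution. Then its $k$-fold primitives are polynomially bounded for all large $k$. If $H$ extends to an entire function of finite order, then $H$ itself is polynomially bounded on $\mathbb R$.

**Proof.** Every tempered distribution is a derivative of some order of a polynomially bounded continuous function. Two $k$-fold primitives differ by a polynomial, so the first claim follows.

For the second, let $G$ be an entire $k$-fold primitive of $H$. We may assume $|G(x)|\le C(1+|x|)^N$ on $\mathbb R$ and $\log|G(z)|\le C(1+|z|)^\rho$ on $\mathbb C$, with $\rho\ge1$. Fix $x\in\mathbb R$ and put $\delta:=(2+|x|)^{-\rho}$.

Consider the upper and lower half-discs of radius one around $x$. In either of them, the harmonic measure of the circular arc, seen from a point within distance $\delta$ of $x$, is at most $C\delta$. The two-constants theorem gives $|G(z)|\le C(2+|x|)^N$ for $|z-x|\le\delta$. Cauchy's estimate now yields $|H(x)|\le C\delta^{-k}(2+|x|)^N$. $\square$

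**Proof of Theorem 1.3(a).** We apply (9) to $\mathcal Fg/g(\mathbb R)$ and obtain
$$\kappa(z):=\hat g(z)\hat g(-z)=\kappa(0)\,e^{2\alpha z^2}\prod_k\Big(1+\frac{z^2}{\omega_k^2}\Big)^2.$$
For $z=x+iy$ with $|y|\le|x|$ we have
$$\Big|1+\frac{z^2}{\omega_k^2}\Big|\ge1+\frac{x^2-y^2}{\omega_k^2}\ge\frac{1+x^2/\omega_k^2}{1+y^2/\omega_k^2}.$$
With $L:=2\alpha+2\sum_k\omega_k^{-2}$, it follows that
$$\kappa(x)\le\kappa(0)\,e^{Lx^2},\qquad|\kappa(x+iy)|\ge\kappa(x)\,e^{-Ly^2}\quad\text{for }|y|\le|x|.\tag{10}$$
Let $\nu$ be a $2$-match. By Lemmas 2.1 and 2.3, it suffices to show that almost every $a_\mu$ has a one-point support.

*Step 1: Growth on the real axis.* Put $W_\mu(x):=\int e^{-xt}w(t)\,g_\mu(\mathrm dt)$. By (4) with $j=2$,
$$\int\hat g_\mu(x)\,W_\mu(x)\,\nu(\mathrm d\mu)=\hat g(x)\iint e^{-xt}\,w(u+t)\,g(\mathrm dt)\,\mathrm du=\pi\,\kappa(x),\qquad x\in\mathbb R.$$
Hence almost every $\mu$ satisfies
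$$\sum_{n\in\mathbb Z}w(n)\frac{\hat g_\mu(n)W_\mu(n)}{\kappa(n)}<\infty,\qquad\int_{\mathbb R} w(x)\frac{\hat g_\mu(x)W_\mu(x)}{\kappa(x)}\,\mathrm dx<\infty.\tag{11}$$
We fix such a $\mu$ for which Lemma 2.2 also holds. Constants may now depend on $\mu$.

Since $g_\mu\ne0$, both $W_\mu(x)$ and $\hat g_\mu(x)$ are at least $e^{-C(1+|x|)}$. By (10) and the first part of (11), $\hat g_\mu(x)\le e^{C(1+x^2)}$ for integer $x$. By convexity, this bound extends to all real $x$. Thus $\hat g_\mu$ is entire of order at most two.

Under the probability measure $e^{-xt}g_\mu(\mathrm dt)/\hat g_\mu(-x)$, the function $e^{|t|}$ has expectation at most
$$\frac{\hat g_\mu(-x+1)+\hat g_\mu(-x-1)}{\hat g_\mu(-x)}\le e^{C(1+x^2)}.$$
By Markov's inequality, at least half of the mass lies in a set $\{|t|\le C(1+x^2)\}$. Therefore $W_\mu(x)\ge w(x)^2\,\hat g_\mu(-x)/C$. For
$$q(z):=r_\mu(z)\,r_\mu(-z)=\frac{\hat g_\mu(z)\,\hat g_\mu(-z)}{\kappa(z)},$$
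which is positive on $\mathbb R$, the second part of (11) gives
$$\int_{\mathbb R} q(x)\,w(x)^3\,\mathrm dx<\infty.\tag{12}$$

*Step 2: Bounds on both axes.* All zeros of $\hat g$ are imaginary. By Lemma 2.2(b), $r_\mu$ is therefore entire, and so $r_\mu$ and $q$ have order at most two.

Lemmas 2.2(b) and 3.2 show that $r_\mu$, and hence $q$, is polynomially bounded on the imaginary axis. By (12) and Lemma 3.2, $q$ is polynomially bounded on the real axis. Since $|\hat g_\mu(z)|\le\hat g_\mu(\operatorname{Re}z)$, inequality (10) also gives
$$|q(x+iy)|\le q(x)\,e^{Ly^2},\qquad|y|\le|x|.$$

*Step 3: The function $q$ is a polynomial.* Consider $\tilde q(z):=q(z)/(1+z)^N$ on the closed first quadrant. For suitable $N$ and $M$, Step 2 gives $|\tilde q(iy)|\le M$ for $y\geq0$, and $|\tilde q(x+iy)|\le Me^{Ly^2}$ for $0\le y\le x$.

Given $\delta>0$, choose $\epsilon\in(0,1]$ with $L\epsilon\le2\delta$. Since $|e^{i\delta z^2}|=e^{-2\delta xy}$, the function $\tilde q(z)e^{i\delta z^2}$ is bounded by $M$ on the sector $0\le y\le\epsilon x$ and on the positive imaginary axis. The rest of the quadrant is a sector of opening less than $\pi/2$, in which this function has order at most two. By the Phragmén–Lindelöf principle, it is bounded by $M$ there as well.

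Letting $\delta\downarrow0$ gives $|\tilde q|\le M$ on the quadrant. As $q$ is even and real on $\mathbb R$, it is polynomially bounded on $\mathbb C$. Hence it is a non-zero polynomial.

*Step 4: Conclusion.* By Step 3, $r_\mu$ has finitely many zeros. Hadamard's theorem gives $r_\mu(z)=p(z)\,e^{\alpha'z^2+uz}$ with a polynomial $p$. Since $q$ is a polynomial, $\alpha'=0$. Since $r_\mu$ is positive on $\mathbb R$, the number $u=\lim_{x\to\infty}r_\mu'(x)/r_\mu(x)$ is real. Thus $\mathcal Fa_\mu(\omega)=p(i\omega)\,e^{iu\omega}$, and the support of $a_\mu$ is $\{u\}$. $\square$

### 3.2 An infinite moment or a zero off the line: Non-uniqueness

All our counterexamples are finite mixtures, obtained as follows.

**Lemma 3.3 (Matching a margin by a mixture).** Assume $X>0$ almost surely. Let $f_1,\ldots,f_n$ be non-negative functions whose transforms $\varphi_k(s):=\int e^{st}f_k(t)\,\mathrm dt$ are finite and positive on $[0,1]$. Suppose there are weights $\tau_k>0$ with
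$$\sum_{k=1}^n\tau_k\prod_{j=1}^d\varphi_k(s_j)=\prod_{j=1}^d\varphi(s_j)\qquad\text{whenever }\sum_js_j=1,\ \ 0\le\operatorname{Re}s_j\le1.\tag{13}$$
Let $F_k\in\mathfrak F_1$ have Mellin transform $\varphi_k(s)\,\varphi_k(0)^{s-1}\varphi_k(1)^{-s}$, and put $\lambda_k:=\tau_k\,\varphi_k(1)\,\varphi_k(0)^{d-1}$. Then $\ell:=\sum_k\lambda_k\ell_{F_k}$ belongs to $\mathfrak L$ and satisfies $\ell^{(d)}=\ell_F^{(d)}$. If $F_k\ne F$ for some $k$, then $\ell\ne\ell_F$.

**Proof.** The law $F_k$ arises by normalizing $f_k$ to a density, exponentiating, and rescaling to unit mean. Choosing $\vec s=(1,0,\ldots,0)$ in (13) shows that $\sum_k\lambda_k=1$. Moreover, (13) remains true if $\varphi_k$ is replaced by the Mellin transform of $F_k$ and $\tau_k$ by $\lambda_k$.

Now $\ell_F^{(d)}(\vec x)=\mathbb E[X_1\max_jx_jX_j/X_1]$ is the integral of a fixed non-negative function against the law of $(\log(X_j/X_1))_{2\le j\le d}$ under $X_1\,\mathrm d\mathbb P$. This law has characteristic function
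$$\varphi\Big(1-i\sum_{j\ge2}\omega_j\Big)\prod_{j\ge2}\varphi(i\omega_j).$$
By (13), it is the $\lambda$-mixture of the corresponding laws for the $F_k$, which proves $\ell^{(d)}=\ell_F^{(d)}$. The last claim follows from the uniqueness in (1). $\square$

**Lemma 3.4 (Admissible perturbations).** Let $F$ be regular, and let $f$ be the density of $\log X$.

**(a)** If $\varphi(\sigma)=\infty$ for some $\sigma>1$, then $f(\cdot-1)\le Cf$. If $\varphi(\sigma)=\infty$ for some $\sigma<0$, then $f(\cdot+1)\le Cf$.

**(b)** If $\varphi$ is entire and $\varphi(s_0)=0$, then there is a complex-valued function $h$ with $|h|\le Cf$ and $\int e^{st}h(t)\,\mathrm dt=\varphi(s)/(s-s_0)$.

**Proof.** Let $f_0$ be as in Definition 1.2.

(a) Let $\sigma>1$. If $f_0(t)<e^{-\sigma}f_0(t-1)$ for some $t$, log-concavity makes $e^{\sigma v}f_0(v)$ decay at least exponentially as $v\to\infty$, so that $\varphi(\sigma)<\infty$. Hence $\varphi(\sigma)=\infty$ implies $f_0(\cdot-1)\le e^\sigma f_0$. The case $\sigma<0$ is symmetric.

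(b) Since $\varphi(s_0)=0$, we may define
$$h(t):=\int_0^\infty e^{s_0v}f(t+v)\,\mathrm dv=-\int_{-\infty}^0e^{s_0v}f(t+v)\,\mathrm dv.$$
Let $I$ be the interior of the interval $\{f_0>0\}$, and fix $t_0\in I$. The two formulas show that $h=0$ outside $I$. For $t\in I$, log-concavity gives
$$\frac{f_0(t+v)}{f_0(t)}\le\frac{f_0(t_0+v)}{f_0(t_0)}$$
if $t\ge t_0$ and $v\ge0$, and also if $t\le t_0$ and $v\le0$. We use the first formula for $h$ when $t\ge t_0$ and the second when $t\le t_0$. Because $\varphi(\operatorname{Re}s_0)<\infty$, both give $|h|\le Cf$.

The transform of $h$ follows from Fubini's theorem for $\operatorname{Re}s>\operatorname{Re}s_0$, and for all $s$ by analytic continuation. $\square$

**Proof of Theorem 1.3(b).** We write $z=s-1/2$, so that $s\mapsto1-s$ becomes $z\mapsto-z$.

First suppose that $\varphi$ is not entire. By Lemma 3.4(a), there is $\eta\in\{-1,1\}$ such that the functions $f_\pm:=f\pm\epsilon\,e^{-\eta/2}f(\cdot-\eta)$ lie between $f/2$ and $2f$ for small $\epsilon>0$. Their transforms are $\varphi_\pm(s)=(1\pm\epsilon e^{\eta z})\,\varphi(s)$, and so
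$$\varphi_\pm(s)\,\varphi_\pm(1-s)=\big(1+\epsilon^2\pm2\epsilon\cosh z\big)\,\varphi(s)\,\varphi(1-s).$$
Thus (13) holds with $d=2$ and $\tau_\pm=1/(2+2\epsilon^2)$.

Next suppose that $\varphi$ is entire with a zero $s_0=1/2+z_0$, where $\operatorname{Re}z_0\ne0$. Since $\varphi>0$ on $\mathbb R$, the number $z_0$ is not real. Put
$$p_\beta(z):=z^2+\beta z+|z_0|^2,\qquad\beta_0:=-2\operatorname{Re}z_0\ne0,\qquad\beta_\pm:=\beta_0\sqrt{1\pm\epsilon}.$$
With $\theta:=z_0/(z_0-\bar z_0)$, partial fractions give
$$\frac{p_\beta(z)}{p_{\beta_0}(z)}=1+(\beta-\beta_0)\Big(\frac{\theta}{z-z_0}+\frac{\bar\theta}{z-\bar z_0}\Big).$$
Take $h$ from Lemma 3.4(b). For small $\epsilon>0$, the functions $f_\pm:=f+2(\beta_\pm-\beta_0)\operatorname{Re}(\theta h)$ lie between $f/2$ and $2f$. Their transforms are $\varphi_\pm(s)=\varphi(s)\,p_{\beta_\pm}(z)/p_{\beta_0}(z)$. The product
$$p_\beta(z)\,p_\beta(-z)=(z^2+|z_0|^2)^2-\beta^2z^2$$
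is affine in $\beta^2$, and $\beta_+^2+\beta_-^2=2\beta_0^2$. Thus (13) holds with $d=2$ and $\tau_\pm=1/2$.

In both cases, $\varphi_\pm(s)\varphi_\pm(1-s)$ is not a constant multiple of $\varphi(s)\varphi(1-s)$. By (8), the laws $F_\pm$ from Lemma 3.3 satisfy $A_{F_\pm}\ne A_F$. Hence $A_F=\lambda_+A_{F_+}+\lambda_-A_{F_-}$ is not extremal, and $\lambda_+\ell_{F_+}+\lambda_-\ell_{F_-}$ is a second extension. $\square$

**Proof of Theorem 1.3(c).** The implication $1\Rightarrow2$ was noted after Definition 1.1. For $2\Rightarrow3$, suppose $A_F=(A'+A'')/2$ with $A',A''\in\mathfrak A^*$, and choose extensions $\ell',\ell''\in\mathfrak L$. Then $(\ell'+\ell'')/2=\ell_F$ by statement 2. Since $\ell_F$ is extremal in $\mathfrak L$, we get $A'=A''=A_F$. Finally, $3\Rightarrow4$ is part (b), and $4\Rightarrow1$ is part (a). $\square$

## 4 Margins of dimension three and four

### 4.1 Upper bounds for the rigidity order

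By Lemmas 2.1 and 2.3, it again suffices to show that almost every $a_\mu$ has a one-point support.

**Proof of Theorem 1.4(a).** Let $\nu$ be a $4$-match. For $c_1,c_2\in C_c^\infty$, condition (4) with $j=4$ gives
$$\int|g_\mu(c_1)|^2\,|g_\mu(c_2)|^2\,\nu(\mathrm d\mu)=\int|Tc_1(u)|^2\,|Tc_2(u)|^2\,e^u\,\mathrm du.$$
Let $\psi_1,\psi_2\in C_c^\infty$. For fixed $c_2$, the quantity $g_\mu(c_2)$ is bounded uniformly in $\mu\in\mathcal P$. In particular, $e^{u/2}Tc_2(u)$ is bounded. We may therefore let $Tc_1\to\psi_1$ in $L^2(\mathbb R)$ on both sides, which replaces $g_\mu(c_1)$ by $\langle a_\mu,\psi_1\rangle$.

Next we let $Tc_2\to\psi_2$ in $L^2(\mathbb R)$, along a sequence for which $g_\mu(c_2)\to\langle a_\mu,\psi_2\rangle$ almost everywhere. Since $|\psi_1(u)|^2e^u$ is bounded, the right side converges, and Fatou's lemma yields
$$\int|\langle a_\mu,\psi_1\rangle|^2\,|\langle a_\mu,\psi_2\rangle|^2\,\nu(\mathrm d\mu)\le\int|\psi_1(u)\,\psi_2(u)|^2\,e^u\,\mathrm du.$$
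So, for almost every $\mu$, we have $\langle a_\mu,\psi_1\rangle\langle a_\mu,\psi_2\rangle=0$ for all $\psi_1,\psi_2\in\mathcal D_0$ with disjoint supports. The support of $a_\mu$ cannot contain two points. $\square$

**Proof of Theorem 1.4(b).** Let $\nu$ be a $3$-match. In case (ii) we treat the half-plane $\operatorname{Re}z\ge0$. For the other half-plane, left and right are interchanged throughout. In both cases (i) and (ii), we fix $\rho\in(1,2)$ larger than the order or exponent in the hypothesis.

Applying (7) to $h(t)=e^{(1/2+x)t}$ gives
$$\int|\langle a_\mu,\psi\rangle|^2\,r_\mu(x)\,\nu(\mathrm d\mu)=\int|\psi(u)|^2\,e^{(1/2+x)u}\,\mathrm du$$
for every real $x$ with $\hat g(x)<\infty$. If $\psi\in\mathcal D_0$ and $v$ is the largest point of its support, the right side is at most $Ce^{vx}$ for $x\ge0$. Thus, for almost every $\mu$ and every $\psi\in\mathcal D_0$ with $\langle a_\mu,\psi\rangle\ne0$,
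$$\sum_{n\ge0}w(n)\,r_\mu(n)\,e^{-vn}<\infty,\qquad\int_0^\infty w(x)\,r_\mu(x)\,e^{-vx}\,\mathrm dx<\infty.\tag{14}$$
At least one such $\psi$ exists, because $a_\mu\ne0$.

We claim that $r_\mu$ is analytic on the closed right half-plane, with
$$|r_\mu(z)|\le\exp\{C(1+|z|)^\rho\}.\tag{15}$$
The first part of (14) and convexity show that $\hat g_\mu$ satisfies a bound of this form. In case (ii), the lower bound on $|\hat g|$ then gives the claim.

In case (i), the same argument applies to $x\le0$, so $\hat g_\mu$ is entire of order less than $\rho$. Let $z_0$ be a zero of $\hat g$ of multiplicity $l$, and put $c(t):=t^ke^{z_0t}$ with $0\le k<l$. Then $Tc\equiv0$, and (4) with $j=3$ gives
$$\int|g_\mu(c)|^2\,\mu([-n,n])\,\nu(\mathrm d\mu)=\int|Tc(u)|^2\,P_u([-n,n])\,\mathrm du=0,\qquad n\in\mathbb N.$$
The underlying integrals converge absolutely, since $T|c|$ grows at most exponentially and $P_u([-n,n])$ decays faster than any exponential in $|u|$. Hence $\hat g_\mu^{(k)}(z_0)=0$ for almost every $\mu$. There are only countably many zeros, so $r_\mu$ is entire for almost every $\mu$, and (15) follows.

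Now fix $\mu$, $\psi$ and $v$ as in (14), and let $H(z):=r_\mu(z)\,e^{-vz}$. On the imaginary axis, $H$ is the Fourier transform of the translate $a_\mu(\cdot+v)$. For large $k$, a $k$-fold primitive $G$ of $H$ is polynomially bounded on the imaginary axis by Lemma 3.2, and on the positive real axis by (14). It also obeys a bound of the form (15). As $\rho<2$, the Phragmén–Lindelöf principle in the two quadrants shows that $G$ is polynomially bounded on the right half-plane.

For large $N$, the function $G(z)/(1+z)^N$ therefore belongs to the Hardy space $H^2$ of this half-plane. By the Paley–Wiener theorem, it is the transform of an $L^2$-function supported in $(-\infty,0]$. Multiplying a transform by a polynomial or differentiating it does not enlarge the support. It follows that
$$\operatorname{supp}a_\mu\subset(-\infty,v].$$
The function $\psi$ can be chosen with support in an arbitrarily small neighbourhood of any point of $\operatorname{supp}a_\mu$. Hence every point of this support is its largest point, and the support is a singleton. $\square$

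### 4.2 Impossibility of replacing four by three

**Proof of Theorem 1.4(c).** By Lemma 3.4(a), for small $\epsilon\in(0,1)$ the four functions
$$f_{\eta,\theta}:=f+\theta\,e^{-\eta/3}f(\cdot-\eta),\qquad\eta\in\{-1,1\},\quad\theta\in\{-\epsilon,\epsilon\},$$
lie between $f/2$ and $2f$. Their transforms are $(1+\theta e^{\eta(s-1/3)})\,\varphi(s)$.

Let $s_1+s_2+s_3=1$ and $y_j:=e^{s_j-1/3}$. Since $y_1y_2y_3=1$,
$$\prod_{j=1}^3\big(1+\theta y_j^\eta\big)=1+\theta\sum_jy_j^\eta+\theta^2\sum_jy_j^{-\eta}+\theta^3.$$
Averaging over the two values of $\eta$ gives
$$1+\theta^3+\frac{\theta+\theta^2}{2}\sum_j\big(y_j+y_j^{-1}\big).$$
Now give $\theta=\pm\epsilon$ the probabilities $(1\mp\epsilon)/2$. Then $\mathbb E[\theta]=-\epsilon^2=-\mathbb E[\theta^2]$, so the last expression has expectation $1-\epsilon^4$, whatever the $s_j$ are.

Hence (13) holds with $d=3$ and $\tau_{\eta,\pm\epsilon}=(1\mp\epsilon)/(4-4\epsilon^4)$. The factors $1+\theta e^{\eta(s-1/3)}$ are not of the form $Ce^{\beta s}$, so the four resulting laws differ from $F$. Lemma 3.3 provides the required $\ell$, and Theorem 1.4(a) gives $D(F)=4$. $\square$

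## 5 Rigidity orders of specific models

In the examples, $X$ is always rescaled to unit mean. This multiplies $\varphi$ by a factor $e^{\beta s}$ and affects none of our criteria.

**Example 5.1 (Order two: The Hüsler–Reiss copula).** For lognormal $X$ we have $\varphi(s)=e^{\sigma^2s(s-1)/2}$, which has order two and no zeros. By Theorem 1.3(a), $D(F)=2$.

**Example 5.2 (Order three: The Gumbel, Galambos and Dirichlet copulas).** Let $X$ be a multiple of $Y^\theta$, where $Y$ is gamma distributed with shape $a>0$, and $\theta>-a$, $\theta\ne0$. The Gumbel model corresponds to $a=1$ and $\theta<0$, the Galambos model to $a=1$ and $\theta>0$, and the symmetric Dirichlet model to $\theta=1$.

The density of $\log X$ is log-concave, and $\varphi(s)=e^{\beta s}\,\Gamma(a+\theta s)/\Gamma(a)$ is not entire. Hence $D(F)\ge3$ by Theorem 1.3(b). Stirling's formula verifies condition (ii) of Theorem 1.4(b), on the right half-plane if $\theta>0$ and on the left one if $\theta<0$. So $D(F)=3$.

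For the Gumbel model $\ell_F(\vec x)=(\sum_kx_k^{1/\alpha})^\alpha$ with $0<\alpha<1$, a second extension of the bivariate margin is explicit. Here $\varphi(s)=\Gamma(1-\alpha s)\,\Gamma(1-\alpha)^{-s}$. The reflection $\varphi(1-s)$ is the Mellin transform of the law $F^*$ of $\Gamma(1-\alpha)\,Y^\alpha$, where $Y$ is standard gamma with shape $1-\alpha$. By (8), $A_{F^*}=A_F$. However,
$$\ell_F^{(n)}(1,\ldots,1)=n^\alpha,\qquad\lim_{n\to\infty}\frac{\ell_{F^*}^{(n)}(1,\ldots,1)}{(\log n)^\alpha}=\Gamma(1-\alpha).$$

**Example 5.3 (Order four: The log-logistic law).** If $\log X$ is logistic with scale $\alpha\in(0,1)$, then $F$ is regular. Its moments $\varphi(\sigma)$ are infinite for $|\sigma|\ge1/\alpha$. By Theorem 1.4(c), $D(F)=4$.

**Example 5.4 (One exceptional parameter: Generalized inverse Gaussian laws).** Let $X$ be a multiple of a variable with density proportional to $x^{p-1}e^{-\theta(x+1/x)/2}$, where $p\in\mathbb R$ and $\theta>0$. Then $F$ is regular, and $\varphi(s)=e^{\beta s}K_{p+s}(\theta)/K_p(\theta)$ is entire of order one, where $K$ is the modified Bessel function.

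By Pólya (1926), the function $v\mapsto K_v(\theta)$ has infinitely many zeros, all of them purely imaginary. The zeros of $\varphi$ thus lie on the line $\operatorname{Re}s=-p$. Hence $D(F)=2$ for the inverse Gaussian law $p=-1/2$, and $D(F)=3$ for every other $p$.

**Example 5.5 (The range of a Brownian bridge).** Let $X$ be $\sqrt{2/\pi}$ times the range of a standard Brownian bridge. Then $\varphi=2\xi$, where
$$\xi(s)=\tfrac12\,s(s-1)\,\pi^{-s/2}\,\Gamma(s/2)\,\zeta(s),$$
see Biane, Pitman, Yor (2001). In particular $\mathbb E[X]=1$. The function $\xi$ is entire of order one, and its zeros are the non-trivial zeros of $\zeta$.

By Titchmarsh (1986, Section 10.1), $\xi(1/2+z)=\int e^{zt}\Phi(t)\,\mathrm dt$ with the even function
$$\Phi(t)=\sum_{n\ge1}\big(4\pi^2n^4e^{9t/2}-6\pi n^2e^{5t/2}\big)\,e^{-\pi n^2e^{2t}}.$$
So $\log X$ has density $2e^{-t/2}\Phi(t)$. For $t\ge0$ all terms of the series are positive, and the first one dominates as $t\to\infty$. Hence $\Phi$ is bounded above and below by positive multiples of $\exp\{\frac92|t|-\pi e^{2|t|}\}$. This function is log-concave because $2\pi>9/2$, so $F$ is regular.

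By Theorem 1.3(c), *the bivariate copula with Pickands dependence function $A_F$ has a unique infinite exchangeable extreme-value extension if and only if the Riemann hypothesis holds.* Its trivariate counterpart has a unique such extension unconditionally, by Theorem 1.4(b).

## 6 Conclusion

Every $\ell_F$ is determined by its four-variate margin, even among the tail limits of arbitrary infinite exchangeable sequences, and each of the rigidity orders two, three and four occurs. For regular $F$, bivariate margins suffice exactly when the Mellin transform is entire with all zeros on the critical line. The one case left undecided by this criterion is an entire transform of infinite order with no zeros off that line.

We have separated orders three and four only through the sufficient conditions of Theorem 1.4, and we have not treated non-extremal elements of $\mathfrak L$. For sequences without extreme-value copulas, our results determine the extreme-value limit, not the law of the sequence itself.

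## References

- E.J. Akutowicz, On the determination of the phase of a Fourier integral I, Transactions of the American Mathematical Society 83 (1956) pp. 179–192.
- L.R. Belzile, J.G. Nešlehová, Extremal attractors of Liouville copulas, Journal of Multivariate Analysis 160 (2017) pp. 68–92.
- P. Biane, J. Pitman, M. Yor, Probability laws related to the Jacobi theta and Riemann zeta functions, and Brownian excursions, Bulletin of the American Mathematical Society 38 (2001) pp. 435–465.
- S.G. Bobkov, G.P. Chistyakov, F. Götze, Strictly subgaussian probability distributions, arXiv:2308.01749 (2023).
- F. Brück, J.-F. Mai, M. Scherer, Exchangeable min-id sequences: Characterization, exponent measures and non-decreasing id-processes, Extremes 26 (2023) pp. 175–219.
- A.A. Gol'dberg, I.V. Ostrovskii, On the growth of entire ridge functions with real zeros (in Russian), Mathematical Physics and Functional Analysis 5, Kharkov (1974) pp. 3–10.
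- G.H. Hardy, A theorem concerning Fourier transforms, Journal of the London Mathematical Society 8 (1933) pp. 227–231.
- J. Hüsler, R.-D. Reiss, Maxima of normal random vectors: between independence and complete dependence, Statistics and Probability Letters 7 (1989) pp. 283–286.
- *Hüsler–Reiss meet Black–Scholes*, preprint, arXiv:2612.44673.
- P. Jaming, M. Matolcsi, Sz.Gy. Révész, On the extremal rays of the cone of positive, positive definite functions, Journal of Fourier Analysis and Applications 15 (2009) pp. 561–582.
- B.Ya. Levin, Lectures on Entire Functions, American Mathematical Society (1996).
- J.-F. Mai, Extreme-value copulas associated with the expected scaled maximum of independent random variables, Journal of Multivariate Analysis 166 (2018) pp. 50–61.
- J.-F. Mai, Canonical spectral representation for exchangeable max-stable sequences, Extremes 23 (2020a) pp. 151–169; cited by the numbering of arXiv:1809.05338.
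- J.-F. Mai, The infinite extendibility problem for exchangeable real-valued random vectors, Probability Surveys 17 (2020b) pp. 677–753.
- J.-F. Mai, M. Scherer, On the structure of exchangeable extreme-value copulas, arXiv:1909.09438 (2019).
- M. Newman, Rigidity of infinite exchangeable sequences with Gaussian marginals, arXiv:2606.18654 (2026a).
- M. Newman, On rigidity of infinite exchangeable sequences, arXiv:2610.18992 (2026b).
- G. Pólya, Bemerkung über die Integraldarstellung der Riemannschen ξ-Funktion, Acta Mathematica 48 (1926) pp. 305–317.
- S.I. Resnick, Extreme Values, Regular Variation and Point Processes, Springer (1987).
- E.C. Titchmarsh, The Theory of the Riemann Zeta-Function, second edition, Oxford University Press (1986).
- Y. Zheng, Q. Zhou, Gaussian rigidity for infinite exchangeable sequences, arXiv:2606.25976 (2026).
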